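# Spectral Hub Screening at Fixed Sample Size under Arbitrary Temporal Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the discovery of hubs among $p$ time series when $p\to\infty$ and the record length $N$ is fixed. The known thresholds for this regime are derived for independent samples, and they can fail completely for autocorrelated series. We show that they can be retained when each null series is Gaussian with its own unknown and entirely arbitrary spectrum. A vanishing fraction of the series is used to mask the regions of score space in which series accumulate. With at least 11 segments, the mean number of false hubs outside the mask is bounded by the white-noise formula, up to a factor selected by the user. This also holds for hubs that persist across frequencies, although the frequencies need not be independent. True hubs are found down to the same critical scale as with independent samples. Pooling over the series is essential: the best test of a single pair behaves as if it had only $\lceil 2N/3\rceil$ samples.

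## 1 Introduction

Sensor arrays, brain scans and financial databases often supply a very large number of short time series. A basic task is to find the *hubs*, the series that are strongly correlated with several others. Hero and Rajaratnam [2, 3] developed a theory of false hub discoveries for a fixed number of independent samples and growing dimension $p$. Wei, Rajaratnam and Hero [4] later identified the compound Poisson limit of the hub count.

Firouzi, Wei and Hero [1] carried this approach to time series. They cut each record into $m$ segments of length $n$, take Discrete Fourier Transforms (DFT), and threshold the sample correlations at each frequency. They prove that, under summable covariances, different frequencies decorrelate as $n\to\infty$. Their significance levels then treat both the segments and the frequencies as independent.

At a fixed record length $N=mn$, summability offers no protection. Every positive definite Toeplitz matrix is the covariance of a stable autoregression [9, Remark 3.1]. For an extreme case, take independent copies of $A\cos(\pi t/n)+B\sin(\pi t/n)$, with $A,B$ independent standard normal. Each segment is the negative of the previous one, so every correlation graph is complete. The summable covariances $c^{|t|}\cos(\pi t/n)$ reproduce this behavior as $c\uparrow1$. This is Yule's problem of nonsense correlations [5], and it is acute in screening, where a few unusual series can supply all the discoveries.

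Existing remedies address other regimes. The theory of maximal coherence in [6] and the inference procedures in [7] require $N\to\infty$ and regular spectra. The shift test of Harris [8] needs only stationarity, but its p-values are at least of order $1/N$. Pötscher and Preinerstorfer [9] give conditions under which a single regression test has controlled size over all stationary Gaussian errors. We know of no result that locates the screening threshold for fixed $N$ and unrestricted spectra.

In this paper we show that **arbitrary temporal dependence does not move the phase transition of hub screening**. We modify the procedure of [1] by discarding series whose scores fall in a *mask* learned from the data. Let $\Lambda$ be the mean number of hubs for white noise, and let $q$ be the number of edges that a hub is required to have. For $m\ge11$ and any $\lambda>1$, Theorem 2 gives three guarantees.

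- The mean number of false hubs is at most $\lambda^q\Lambda+o(1)$, uniformly over all $p$ spectra.
- A true hub with a non-degenerate law is lost with probability $O(1/\lambda)+o(1)$, whatever the other series are.
- If the other series are white, the loss is $o(1)$, even for $\lambda$ close to one.

We also determine what can be done one pair at a time. To detect a correlation $\sqrt{1-\tau^2}$ as $\tau\to0$, a test that is valid for all spectra must have level at least of order $\tau^{\lceil2N/3\rceil}$, and this exponent is attained (Theorem 3). Pairwise testing thus loses a third of the record, and pooling recovers it.

The proof has two parts. A single record can certify that about two thirds of its dimensions are non-degenerate. The uncertified dimensions govern how hard it is to learn the crowded regions of score space, and the learning error is harmless when they make up less than one half of the total. The certificate rests on Carathéodory's theorem [10], as does Pisarenko's method [11]. The mask combines Maurey's sampling argument [12] with Yatracos-type comparisons [13] of excess masses [14]. The idea of learning a null from the ensemble of tests is familiar from Efron [15], and the role of sinusoids in size distortion is discussed in [9].

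Section 2 establishes the properties of spectral scores under arbitrary spectra. Section 3 constructs and analyzes the mask. Section 4 applies it to disjunctive, conjunctive and persistent hubs. Section 5 treats pairwise screening.

### 1.1 Notation

The Euclidean norm is $|\cdot|$. The integers $m,n$ and the hub parameters are fixed. Constants $C,c>0$ depend only on them and may change from line to line. We put
$$L=\log p,\qquad \eta=1/L,\qquad \Gamma=\exp(\sqrt L).$$
Thus $\Gamma=p^{o(1)}$, and $\Gamma$ eventually exceeds every power of $L$. Statements involving $p$ hold for all sufficiently large $p$, uniformly over the laws of the series. *White noise* means i.i.d. Gaussian samples.

## 2 Spectral Scores of Time Series with Arbitrary Spectra

### 2.1 Definitions

A real series $X(1),\dots,X(N)$ is divided into $m$ consecutive segments of length $n$. Let $Y_s(k)$, $0\le k\le n/2$, be the DFT of segment $s$. The frequencies $k=0$ and $k=n/2$ are called *real* and the others *complex*. Put
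$$y_k=\Big(Y_s(k)-\frac1m\sum_{s'=1}^mY_{s'}(k)\Big)_{s=1}^m .$$
This vector lies in the sum-zero subspace $E_k$ of $\mathbb R^m$ or $\mathbb C^m$. It is a linear function of the increments
$$Z=\big(X(t+1)-X(t)\big)_{t=1}^{N-1}.$$

A *band* $J$ is a non-empty set of frequencies. Let $\nu$ count its elements, with complex frequencies counted twice, and define
$$D=\nu(m-2),\qquad \kappa=\nu\lceil m/3\rceil .$$
We assume $m\ge11$, so that
$$1/3<\kappa/D<1/2. \tag{1}$$

The *U-score* $U=U(Z)$ in band $J$ is the tuple of real or complex lines spanned by $y_k$, $k\in J$. If $y_k=0$, a fixed line is used. The score lies in a product $\mathbb M$ of projective spaces, of real dimension $D$, with uniform probability measure $\sigma$. Representing lines by unit vectors, we use the metric
$$d(u,u')=\max_{k\in J}\big(1-|u_k^Hu_k'|^2\big)^{1/2}.$$
The lines spanned by non-zero vectors $y,y'$ are at distance at most $|y-y'|/|y|$.

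Let $\mathsf B(u,x)$ be the closed ball of radius $x$. Its measure $v(x)$ does not depend on $u$, and $v(x)\sim cx^D$ as $x\to0$. For one complex frequency, $v(x)=x^{2(m-2)}$ [1, Lemma 2].

Given a correlation threshold $\rho$, put
$$\varepsilon=\sqrt{1-\rho^2},\qquad P_0=v(\varepsilon).$$
The *correlation graph* of band $J$ joins two series if their scores are within distance $\varepsilon$. Equivalently, their sample correlation has modulus at least $\rho$ at every frequency in $J$. Single frequencies give the graphs of [1], and $n=1$ gives the time-domain graph of [2]. For white noise, the scores in disjoint bands are independent and uniform.

A series is *of Gaussian type* if its increments form a centered stationary Gaussian sequence. This includes every stationary Gaussian process, with any mean and any spectral measure. It also includes driftless Gaussian random walks and fractional Brownian motions.

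### 2.2 A Certificate of Non-Degeneracy

Let $r,N'$ be positive integers with $3(r-1)<2N'$. Let $\mathcal P_r$ be the compact set of monic real polynomials $\pi(x)=\sum_l\pi_lx^l$ of degree less than $r$ whose zeros all lie on the unit circle. It includes the constant $1$. For $z\in\mathbb R^{N'}$ define
$$R(z)=\min_{\pi\in\mathcal P_r}\ \max_{1\le t\le N'-\deg\pi}\Big|\sum_l\pi_lz_{t+l}\Big| .$$
This function is Lipschitz and satisfies $R(xz)=|x|R(z)$ for real $x$.

**Lemma 1.** *The function $R$ is positive almost everywhere. If $Z$ is centered, stationary and Gaussian, and the covariance of $(Z_1,\dots,Z_r)$ has an eigenvalue at most $a$, where $a>0$, then*
$$\mathbb P(R(Z)\ge x)\le C\exp(-cx^2/a),\qquad x>0 .$$

*Proof.* A member of $\mathcal P_r$ of degree $j$ is a product of factors $x\pm1$ and at most $j/2$ factors $x^2-2x\cos\omega+1$. If $R(z)=0$, then $z$ obeys the corresponding recurrence. It is therefore a smooth function of $j$ initial values and at most $j/2$ frequencies. Since $3j/2<N'$, the zero set of $R$ is contained in a finite union of null sets.

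Let $\Sigma_r$ be the covariance in the statement and $a_0\le a$ its least eigenvalue. The matrix $\Sigma_r-a_0I$ is singular, positive semidefinite and Toeplitz. Carathéodory's theorem [10, Sec. 4.1] says that such a matrix is the moment matrix of a unique positive measure on the circle with fewer than $r$ atoms. The matrix is real, so the atoms are closed under conjugation.

The monic polynomial $\pi$ with these atoms as zeros therefore belongs to $\mathcal P_r$, and its coefficient vector lies in the kernel of $\Sigma_r-a_0I$. By stationarity, each sum $\sum_l\pi_lZ_{t+l}$ has variance $a_0\sum_l\pi_l^2\le4^ra$. A union bound over $t$ completes the proof. ∎

Until Section 5, take $N'=N-1$ and $r=n\lfloor2m/3\rfloor-1$. Define $\gamma(0)=0$ and
$$\gamma(z)=\frac1{|z|}\min\Big\{R(z),\ \min_{0\le k\le n/2}|y_k(z)|\Big\},\qquad z\ne0.$$
This function is scale invariant, positive almost everywhere, and Lipschitz on the unit sphere. A series is *admissible* if $\gamma(Z)\ge2/L$.

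### 2.3 Properties of Admissible U-scores

The score of a series of Gaussian type need not have a density. The next lemma shows that its admissible part is nevertheless spread out in at least $D-\kappa$ dimensions.

**Lemma 2.** *Let $\varepsilon\le p^{-1/D}$ and $6\varepsilon\le x\le1$. For every series of Gaussian type and every $w\in\mathbb M$,*
$$\mathbb P\big(\gamma(Z)\ge1/L,\ d(U,w)\le3\varepsilon\big)\le L^C(\varepsilon/x)^{D-\kappa}\,\mathbb P\big(d(U,w)\le x\big)+p^{-3}.$$

*Proof.* The case $Z=0$ is trivial. Both sides are scale invariant, so normalize $\mathbb E|Z|^2=1$. Then $|Z|\in[p^{-4},p^4]$ except with probability $Cp^{-4}$. This range is covered by $CL$ dyadic shells, and rescaling $Z$ turns any one of them into $1\le|Z|<2$. It therefore suffices to prove the bound, with $Ce^{-cL^2}$ in place of $p^{-3}$ and for an arbitrary variance, for the event
$$\mathcal E=\{1\le|Z|<2,\ \gamma(Z)\ge1/L,\ d(U,w)\le3\varepsilon\}.$$

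On $\mathcal E$ we have $R(Z)\ge1/L$. If $\Sigma_r$ has an eigenvalue below $L^{-4}$, Lemma 1 gives $\mathbb P(\mathcal E)\le Ce^{-cL^2}$. Assume from now on that $\Sigma_r\succeq L^{-4}I$.

Regard $y=(y_k)_{k\in J}$ as a vector in the real space $E=\bigoplus_{k\in J}E_k$, of dimension $\nu(m-1)$. Consider the differences
$$Y_s(k)-Y_1(k),\qquad 2\le s\le\lfloor2m/3\rfloor,\quad k\in J.$$
Their real coordinates are $\dim E-\kappa$ fixed linear functionals of $y$. Because the DFT is invertible, they are also linearly independent functionals of $Z_1,\dots,Z_r$. By the Courant–Fischer theorem, all but at most $\kappa$ eigenvalues of $\operatorname{cov}(y)$ are at least $b^2$, where $b=cL^{-2}\le1$.

Let $W\subset E$ be the direct sum of the lines $w_k$, so that $\dim W^\perp=D$. The span of the eigenvectors just found meets $W^\perp$ in dimension at least $D-\kappa$. Choose a subspace $F$ of this intersection of dimension exactly $D-\kappa$. In distribution,
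$$y=y'+b\zeta,$$
where $\zeta$ is standard normal on $F$ and independent of $y'$.

The event $\mathcal E$ implies
$$d(U,w)\le3\varepsilon,\qquad 1/L\le|y_k|\le C\quad(k\in J). \tag{2}$$
Condition on $y'$, and let $T$ be the set of $\zeta$ with $|\zeta|\le L$ for which (2) holds. The restriction on $|\zeta|$ discards probability at most $Ce^{-cL^2}$. Under (2), the projection of $y$ on $W^\perp$ has norm at most $C\varepsilon$. Hence $T$ has diameter at most $C\varepsilon/b\le1/L$.

If $T$ is non-empty, choose $\zeta_0\in T$. Moving $\zeta$ by at most $x/(2L)$ from $\zeta_0$ moves the score by at most $x/2$. On that ball we therefore have $d(U,w)\le3\varepsilon+x/2\le x$. The normal density varies by a bounded factor within distance $1/L$ of $\zeta_0$. Comparing volumes gives
$$\mathbb P(\zeta\in T\mid y')\le C\Big(\frac{\varepsilon L}{bx}\Big)^{D-\kappa}\mathbb P\big(d(U,w)\le x\mid y'\big).$$
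Taking expectations proves the lemma. ∎

## 3 Masked Correlation Screening

### 3.1 Statistical Model

The $p$ series are divided, in an unknown way, into *null* and *non-null* series. The null series are of Gaussian type, mutually independent, and independent of the collection of non-null series. Their laws may all differ and may change with $p$. The non-null series have an arbitrary joint law. This is the block-sparse hypothesis of [1], with no restriction on the spectra.

Fix a band. For $S\subset\mathbb M$ define
$$\mu(S)=\sum_{j\text{ null}}\mathbb P\big(j\text{ is admissible},\ U^{(j)}\in S\big),\qquad G(u)=\mu(\mathsf B(u,\varepsilon)).$$
Thus $G(u)$ is the mean number of admissible null neighbors of a score at $u$. For white noise it is at most $pP_0$.

Fix an integer $q\ge1$. We work near the critical scale of [1], with a tuning parameter $\lambda$:
$$L^{-2}\le p(pP_0)^q\le L^2,\qquad 1\le\lambda\le L. \tag{3}$$
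With $\theta=p^{-1/D}$, this gives
$$\varepsilon^{-D}=p^{1+1/q+o(1)},\qquad(\theta/\varepsilon)^D\asymp\frac1{pP_0}=p^{1/q+o(1)}. \tag{4}$$

### 3.2 Construction of the Mask

Place each series in a *calibration set* $\mathcal C$ with probability $\eta$, independently of everything else. The mask depends on the data only through the series in $\mathcal C$.

**Cells.** Choose a maximal $\eta\varepsilon$-separated subset of $\mathbb M$. Let $w(u)$ be its point nearest to $u$, with a fixed rule for ties. The sets on which $w$ is constant are called cells. We have $d(u,w(u))\le\eta\varepsilon$. Each cell has measure at least $v(\eta\varepsilon/3)\ge L^{-C}P_0$, so there are at most $p^3$ cells.

**Empirical density.** With $\chi(x)=\min\{1,\max\{0,x\}\}$, put
$$\Psi(u,z)=\frac1{P_0}\,\chi\big(L\gamma(z)-1\big)\,\chi\Big(\frac{(1+2\eta)\varepsilon-d(U(z),w(u))}{\eta\varepsilon}\Big),$$
$$\hat\varphi(u)=\frac1{\eta p}\sum_{j\in\mathcal C}\Psi(u,Z^{(j)}).$$
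These functions of $u$ are constant on cells. For every $z$,
$$\int\Psi(u,z)\,\sigma(du)\le\frac{v((1+3\eta)\varepsilon)}{v(\varepsilon)}=1+o(1). \tag{5}$$

**Dictionary.** Let $\xi$ be standard normal in $\mathbb R^{N-1}$. The dictionary $\mathcal D$ consists of the functions $u\mapsto\mathbb E\Psi(u,A\xi)$, where $A$ ranges over square matrices with entries in $p^{-7}\mathbb Z\cap[-1,1]$. It contains the zero function, and $\log|\mathcal D|\le CL$.

**Coarse mask.** Let $\hat B_0$ be the set of $u$ for which $\mathsf B(w(u),\theta)$ contains more than $\Gamma$ calibration scores.

**Fine masks.** The *levels* are the numbers $\ell=\lambda\Gamma^j$ with $j=0,1,\dots$ and $\Gamma^j\le(\theta/\varepsilon)^\kappa$. There are at most $L$ levels. For each of them put
$$s_\ell=\lceil\Gamma\varepsilon^{-\kappa}/\ell\rceil,\qquad\Delta_\ell=\Gamma s_\ell/p .$$
Let $\mathcal H_\ell$ be the set of averages of $s_\ell$ members of $\mathcal D$, with repetitions allowed. Call a set $B=\{H>\ell\}$, with $H\in\mathcal H_\ell$, *feasible* if
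$$\int_{\{H'>(1+12\eta)\ell\}\setminus B}\big(\hat\varphi-(1+5\eta)\ell\big)\,d\sigma\le\Delta_\ell\qquad\text{for all }H'\in\mathcal H_\ell. \tag{6}$$
In words, no candidate region outside $B$ shows a significant excess of scores. Let $\hat B_\ell$ be a feasible set of least measure, or the empty set if none exists.

The *mask* is
$$\hat B=\hat B_0\cup\bigcup_\ell\hat B_\ell .$$

### 3.3 Degrees Outside the Mask in the High-Dimensional Limit

The following theorem says that the mask is small and that, outside it, degrees obey the white-noise moment bound up to the factor $\lambda^q$.

**Theorem 1.** *Assume $m\ge11$ and (3).*

*(a) For all data, $\sigma(\hat B)\le(1+o(1))/\lambda$.*

*If at most $p^{1/3}$ series are non-null, the following hold with probability at least $1-p^{-2}$.*

*(b) $\displaystyle\int_{\mathbb M\setminus\hat B}G^q\,d\mu\le(1+o(1))\,\lambda^q\,p(pP_0)^q$.*

*(c) $\mu(\mathsf B(u,2\varepsilon))\le p^{-1/(2q)}$ for all $u\notin\hat B$.*

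*(d) The mask is empty if, in addition, the null series are white, at most $L$ series are non-null, and $\lambda\ge\lambda_0$ for a fixed $\lambda_0>1$.*

*Proof.* We use the following consequence of Bernstein's inequality. If $V$ is a sum of independent variables in $[0,b]$, then for $0<\alpha\le1$ and $x>0$,
$$\mathbb P\big(|V-\mathbb EV|>\alpha\mathbb EV+x\big)\le2\exp(-c\alpha x/b). \tag{7}$$

Put $h_j(u)=\mathbb E\Psi(u,Z^{(j)})$ for null $j$, put $h_j=0$ otherwise, and let $\varphi=p^{-1}\sum_jh_j$. An admissible score within distance $\varepsilon$ of $u$ has $\Psi=1/P_0$. Together with Lemma 2 at $x=1$, this gives
$$G\le pP_0\,\varphi,\qquad h_j\le L^C\varepsilon^{-\kappa}. \tag{8}$$

*Step 1: the size of the mask.* By (5) and Markov's inequality, $\sigma(\hat B_\ell)\le(1+o(1))/\ell$. Markov's inequality also gives $\sigma(\hat B_0)\le p\,v(2\theta)/\Gamma\le C/\Gamma$. Summing over the levels proves (a).

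*Step 2: the coarse mask.* For each cell center $w$, apply (7) to the number of null calibration scores in $\mathsf B(w,\theta)$, with $b=1$, $\alpha=1/2$ and $x=\Gamma/2$. Except with probability $2p^3e^{-c\Gamma}$, every $u\notin\hat B_0$ then satisfies
$$\sum_{j\text{ null}}\mathbb P\big(d(U^{(j)},w(u))\le\theta\big)\le3\Gamma/\eta .$$
For these $u$, Lemma 2 at $x=\theta$ yields
$$\sum_{j\text{ null}}\mathbb P\big(\gamma(Z^{(j)})\ge1/L,\ d(U^{(j)},w(u))\le3\varepsilon\big)\le L^C\Gamma(\varepsilon/\theta)^{D-\kappa}.$$
The left side bounds both $\mu(\mathsf B(u,2\varepsilon))$ and $pP_0\varphi(u)$. By (1) and (4), we obtain (c) and
$$\varphi(u)\le\Gamma^2(\theta/\varepsilon)^\kappa\qquad(u\notin\hat B_0). \tag{9}$$

*Step 3: sparse approximation.* We claim that for each level there is a deterministic $H_\ell\in\mathcal H_\ell$ with
$$|H_\ell-\varphi|\le\eta(\varphi+\ell)\quad\text{on }\mathbb M. \tag{10}$$

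On the unit vectors with $\gamma\ge1/L$, the score map is $CL$-Lipschitz. Hence $\Psi(u,\cdot)$ is $CL^2/(\varepsilon P_0)$-Lipschitz on the whole unit sphere. By scale invariance, (4) and $D\ge9$,
$$|\Psi(u,z)-\Psi(u,z')|\le p^3\,|z-z'|/|z|\qquad(z\ne0).$$

After rescaling, the increment vector of a null series is either zero or distributed as $A\xi$, with $A$ of unit Frobenius norm. In the latter case $\mathbb P(|A\xi|<p^{-3})\le Cp^{-3}$. Rounding $A$ to the grid therefore gives $h_j'\in\mathcal D$ with
$$\|h_j-h_j'\|_\infty\le Cp^{-3}/P_0+Cp^{-1}\le p^{-1/2}.$$
For all other $j$ take $h'_j=0$.

Draw $s_\ell$ indices independently and uniformly from $\{1,\dots,p\}$, and average the corresponding functions $h_j'$. On each cell apply (7) with $\alpha=\eta/2$, $x=\eta\ell/2$ and, by (8), $b=L^C\varepsilon^{-\kappa}/s_\ell$. The probability that the bound fails on some cell is at most $2p^3\exp(-\Gamma/L^C)<1$. Some outcome therefore satisfies (10).

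*Step 4: the fine masks.* At level $\ell$, at most $|\mathcal D|^{2s_\ell}\le\exp(CLs_\ell)$ sets $S$ can occur as the domain of integration in (6). For each of them, the null series contribute to $\int_S\hat\varphi\,d\sigma$ a sum of independent variables in $[0,2/(\eta p)]$, with mean $\int_S\varphi\,d\sigma$. The non-null series contribute at most $2p^{1/3}/(\eta p)$. This is at most $\Delta_\ell/2$, because $s_\ell\ge\Gamma\theta^{-\kappa}/\lambda\ge p^{1/3}$.

Apply (7) with $\alpha=\eta$ and $x=\Delta_\ell/2$. The failure probability for one set is at most $2\exp(-c\Gamma s_\ell/L^2)$. Thus, except with probability $p^{-3}$, all levels and all such sets satisfy
$$\Big|\int_S(\hat\varphi-\varphi)\,d\sigma\Big|\le\eta\int_S\varphi\,d\sigma+\Delta_\ell. \tag{11}$$
From now on we work on this event and on that of Step 2.

Outside $B_\ell^*=\{H_\ell>\ell\}$, (10) gives $\varphi\le(1+3\eta)\ell$, and hence $(1+\eta)\varphi\le(1+5\eta)\ell$. By (11), the set $B_\ell^*$ is feasible. Consequently $\hat B_\ell$ is feasible as well.

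Let
$$S_\ell=\{H_\ell>(1+12\eta)\ell\}\setminus\hat B_\ell.$$
By (10), every $u\notin\hat B_\ell$ with $\varphi(u)>(1+15\eta)\ell$ belongs to $S_\ell$. On $S_\ell$, (10) gives $\varphi\ge(1+9\eta)\ell$, so that $(1+5\eta)\ell\le(1-3\eta)\varphi$. Combining (6) and (11),
$$2\eta\int_{S_\ell}\varphi\,d\sigma\le\int_{S_\ell}\big((1-\eta)\varphi-(1+5\eta)\ell\big)\,d\sigma\le2\Delta_\ell .$$
A cell $V$ with center $w$ satisfies
$$\mu(V)\le G(w)\le pP_0\varphi(w)\le L^Cp\int_V\varphi\,d\sigma.$$
Since $S_\ell$ is a union of cells, it follows that
$$\mu(S_\ell)\le L^Cp\,\Delta_\ell\le\Gamma^3\varepsilon^{-\kappa}/\ell. \tag{12}$$

*Step 5: the moment bound.* The measure $\mu$ has mass at most $p$. By (8), the region $\varphi\le(1+15\eta)\lambda$ contributes at most $(1+o(1))\lambda^qp(pP_0)^q$ to the integral in (b).

For any other $u\notin\hat B$, let $\ell$ be the largest level with $\varphi(u)>(1+15\eta)\ell$. Then $u\in S_\ell$. Moreover $\varphi(u)\le\Gamma^3\ell$, by maximality if $\ell$ is not the top level, and by (9) if it is. Using (12) and $\ell\le L(\theta/\varepsilon)^\kappa$, all these points contribute at most
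$$\sum_\ell\frac{\Gamma^3\varepsilon^{-\kappa}}{\ell}\,(pP_0\Gamma^3\ell)^q\le\frac{\Gamma^C}{p}\,\varepsilon^{-\kappa}\Big(\frac\theta\varepsilon\Big)^{\kappa(q-1)}=p^{2\kappa/D-1+o(1)}.$$
The last equality follows from (4). By (1) this quantity is $o(L^{-2})$, which proves (b).

*Step 6: white noise.* Under the assumptions of (d), $\varphi\le1+o(1)$. By (10), every feasible set $B_\ell^*$ found in Step 4 is empty, and hence so is $\hat B_\ell$. Each count in Step 2 has mean $O(1)$, so it is at most $\Gamma/2+O(1)$. Adding at most $L$ non-null scores leaves $\hat B_0$ empty. ∎

## 4 Application to Disjunctive, Conjunctive and Persistent Hubs

Let $J_1,\dots,J_g$ be disjoint bands, all with the same numbers of real and of complex frequencies. Use a common threshold $\rho$, so that $D$ and $P_0$ are common too. Fix $\delta\ge1$ and $1\le K\le g$, and put $q=\delta K$.

A series is a *hub* if it has degree at least $\delta$ in at least $K$ of the $g$ graphs. In the terminology of [1], the hub is disjunctive if $K=1$, conjunctive if $K=g$, and persistent in general. For white noise, the $g$ degrees of a series are independent $\mathrm{Binomial}(p-1,P_0)$ variables. The mean number of hubs is then asymptotic to
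$$\Lambda=p\binom gK\Big(\frac{(pP_0)^\delta}{\delta!}\Big)^K. \tag{13}$$

### 4.1 Screening Procedure

Choose $\rho$ and $\lambda$ satisfying (3), and proceed as follows.

1. Draw the calibration set $\mathcal C$.
2. For each band $J_a$, construct the mask with parameters $(\varepsilon,q,\lambda)$.
3. For each $a<a'$, construct the mask of the band $J_a\cup J_{a'}$ with parameters $(\varepsilon',1,L)$. Here $\varepsilon'$ is the radius at which a ball in that score space has measure $(pL)^{-2}$.
4. Form the $g$ graphs on the admissible series outside $\mathcal C$.
5. Report each hub of these graphs whose scores avoid all the masks.

In step 3, a ball of radius $\varepsilon$ has measure $P_0^2=p^{-2-2/q+o(1)}$. Hence $\varepsilon'>\varepsilon$.

### 4.2 Number of Hub Discoveries

Let $N_{\rm false}$ be the number of null series reported. Call a series *$\beta$-regular* if $Z\neq0$ almost surely and the law of $Z/|Z|$ is at most $\beta$ times its law under white noise. Any series of Gaussian type whose increments have a non-singular covariance is $\beta$-regular for some $\beta$. Indeed, both directions then have positive continuous densities on the sphere.

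We can now state the main result.

**Theorem 2.** *Assume $m\ge11$ and (3), with $m$ and $n$ fixed and $p\to\infty$.*

*(a) If at most $p^{1/(3q)}$ series are non-null, then, uniformly over all spectra,*
$$\mathbb P(N_{\rm false}>0)\le\mathbb E[N_{\rm false}]\le(1+o(1))\,\lambda^q\Lambda+o(1).$$

*(b) Let $\mathcal S$ be a group of boundedly many $\beta$-regular series, with $\beta$ fixed, that is independent of the remaining series. Let $i\in\mathcal S$. The probability that $i$ is a hub of the unmodified graphs restricted to $\mathcal S$, and yet is not reported, is at most*
$$g\beta/\lambda+o(1).$$
*No assumption on the remaining series is needed.*

*(c) The probability in (b) is $o(1)$ if the null series are white, at most $L$ series are non-null, and $\lambda\ge\lambda_0$ for a fixed $\lambda_0>1$.*

*Proof.* (a) Condition on $\mathcal C$, on the series in $\mathcal C$, and on the non-null series. The masks are now fixed, while the other null series remain independent with their original laws. We may assume that Theorem 1(b) and (c) hold for all the masks, because the exceptional event contributes at most $p\cdot Cp^{-2}$ to the mean. Write $G_a,\mu_a,\hat B^a$ for the objects belonging to band $J_a$.

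A reported null series $i$ falls into at least one of three cases.

*It has a non-null neighbor.* Let $x$ be a non-null score in band $J_a$. If $\mathsf B(x,\varepsilon)\setminus\hat B^a$ contains a point $u$, then it is contained in $\mathsf B(u,2\varepsilon)$. By Theorem 1(c), its $\mu_a$-measure is at most $p^{-1/(2q)}$. This case contributes at most $g\,p^{1/(3q)-1/(2q)}=o(1)$.

*It has the same admissible null neighbor in two graphs.* The two series are then within distance $\varepsilon'$ in some band $J_a\cup J_{a'}$. Theorem 1(b) for that band bounds the mean number of such $i$ by $(1+o(1))L\cdot L^{-2}=o(1)$.

*It has $q$ distinct admissible null neighbors, $\delta$ in each of $K$ graphs.* Fix the set $\mathcal A$ of these $K$ graphs. Given series $i$, independence of the other null series bounds the probability of this event by
$$\prod_{a\in\mathcal A}\frac{G_a(U_a^{(i)})^\delta}{\delta!}\le\frac1{(\delta!)^K}\cdot\frac1K\sum_{a\in\mathcal A}G_a(U_a^{(i)})^q .$$
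The inequality is that of the arithmetic and geometric means, so independence between bands is not needed. Multiply by the indicator that $i$ is admissible and unmasked, take expectations, and sum over $i$. By Theorem 1(b), the result is at most
$$\frac1{(\delta!)^KK}\sum_{a\in\mathcal A}\int_{(\hat B^a)^c}G_a^q\,d\mu_a\le(1+o(1))\frac{\lambda^q\,p(pP_0)^q}{(\delta!)^K}.$$
Summing over the $\binom gK$ choices of $\mathcal A$ proves (a).

(b) The group meets $\mathcal C$ with probability at most $|\mathcal S|\eta=o(1)$. Since $\gamma>0$ almost everywhere, regularity implies that all its members are admissible with probability $1-o(1)$.

Given a calibration set disjoint from $\mathcal S$, the masks are independent of series $i$. Its score in any band has density at most $\beta$ with respect to $\sigma$. By Theorem 1(a), it falls in some mask with probability at most
$$(1+o(1))\,\beta\Big(\frac g\lambda+\binom g2\frac1L\Big).$$
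If none of these events occurs, a hub of the graphs restricted to $\mathcal S$ is reported.

(c) By Theorem 1(d), all masks are empty with probability $1-o(1)$. ∎

### 4.3 Phase Transition and Critical Scale

**Corollary 1.** *Assume the conditions on the series in Theorem 2(a) and (b). Suppose that, in each of $K$ bands, $\delta$ other members of $\mathcal S$ have scores within distance $O_{\mathbb P}(\tau)$ of the score of $i$. If*
$$p\,(p\tau^D)^q\to0,$$
*then $\rho$ and $\lambda$ can be chosen, without knowledge of any spectrum, so that $\mathbb E[N_{\rm false}]\to0$ and $i$ is reported with probability tending to one.*

*Proof.* Let $x=\max\{1/L,\,[p(p\tau^D)^q]^{1/2}\}$, so that $x\to0$. Choose $\rho$ with $p(pP_0)^q=x$, and take $\lambda=x^{-1/(2q)}$. Then (3) holds, $\varepsilon/\tau\to\infty$, $\lambda\to\infty$, and $\lambda^q\Lambda=O(x^{1/2})$. Apply Theorem 2. ∎

For example, the hypothesis on the scores holds for neighbors $X^{(j)}=\sqrt{1-\tau^2}X^{(i)}+\tau W^{(j)}$, where $X^{(i)}$ and the $W^{(j)}$ are independent copies of a fixed non-singular stationary Gaussian series. For a single complex frequency, the condition on $\tau$ reads
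$$\tau^2=o\big(p^{-(\delta+1)/(\delta(m-2))}\big).$$
This is the scale obtained in [1, Corollary 2] for independent samples. A standard second-moment argument shows that rules based on the scores of one band cannot go beyond this scale, even for white noise.

**Proposition 1.** *Let $g=K=1$, $pP_0\le1$ and $\Lambda\to\infty$. Draw $p$ independent uniform scores. Choose a random ordered tuple of $\delta+1$ distinct indices, and redraw its last $\delta$ scores independently and uniformly within distance $\varepsilon$ of the first. This changes the joint law of the scores by $o(1)$ in total variation.*

*Proof.* Let $T$ count the ordered tuples whose last $\delta$ scores are within distance $\varepsilon$ of the first. The likelihood ratio is $T/\mathbb ET$, and $\mathbb ET\asymp\Lambda$. Disjoint tuples are independent. Two stars sharing $l\ge1$ vertices contain a spanning tree with $2\delta+1-l$ edges. All such pairs therefore contribute at most $Cp(pP_0)^{2\delta+1-l}\le C\Lambda$ to $\operatorname{var}T$. Hence $T/\mathbb ET\to1$ in mean square. ∎

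## 5 Limits of Pairwise Screening

### 5.1 The Effective Sample Size of a Pair

The usual remedy for autocorrelation is to test each pair robustly and then correct for multiplicity. We now determine the best that this can achieve.

Let $\mathbb P_\tau$ be the law of $(X,X')$, where $X'=\sqrt{1-\tau^2}X+\tau W$ and $X,W$ are independent standard normal vectors in $\mathbb R^N$. A family of tests of $(X,X')$, indexed by $\tau$, is *consistent* if its rejection probability under $\mathbb P_\tau$ tends to one as $\tau\to0$.

**Theorem 3.** *Fix $N\ge3$ and let $r=\lceil2N/3\rceil$.*

*(a) For every consistent family and all small $\tau$, there is a centered stationary Gaussian law such that two independent copies of it are rejected with probability at least $c\tau^r$.*

*(b) There is a consistent family that rejects any two independent centered stationary Gaussian series with probability at most $C\tau^r\log^{3r}(1/\tau)$.*

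*Proof.* (a) Write $N=3k+j$ with $j\in\{0,1,2\}$, so that $r=2k+j$ and $k+r=N$. For $\omega\in(0,\pi)^k$, form an $N\times r$ matrix $A_\omega$ with rows indexed by $t=1,\dots,N$. Its columns are $\cos\omega_lt$ and $\sin\omega_lt$ for $1\le l\le k$, together with the first $j$ of the sequences $1$ and $(-1)^t$.

We first show that the map $\Phi(\omega,a)=A_\omega a$ has a non-singular derivative somewhere. Fix distinct $\omega_1,\dots,\omega_k$. By choosing $a$, we can make $\partial\Phi/\partial\omega_l$ equal to either member of
$$T_l=\{t\cos\omega_lt,\ t\sin\omega_lt\},$$
separately for each $l$. Confluent Vandermonde matrices have full rank. Hence $A_\omega$ has rank $r$, and any $s$ of the sets $T_l$ together have rank $\min(k,2s)\ge s$ modulo the range of $A_\omega$.

Rado's theorem [16] states that a finite family of finite sets of vectors has linearly independent representatives if every $s$ of the sets together have rank at least $s$. It supplies the required $a$. By the inverse function theorem, there is a closed ball $O\subset\mathbb R^N$ of positive radius that is covered by the image under $\Phi$ of a compact subset of $(0,\pi)^k\times\mathbb R^r$.

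Draw $\omega$ uniformly from $(0,\pi)^k$ and set
$$X=A_\omega a+\tau W,\qquad X'=A_\omega a'+\tau W',$$
with $a,a',W,W'$ independent and standard normal. Given $\omega$, these are independent copies of one centered stationary Gaussian series.

Let $\mathcal E=\{(x,x'):x\in O,\ |x-x'|\le\tau\}$. For $(x,x')\in\mathcal E$, write $x=\Phi(\omega_0,a_0)$ with $(\omega_0,a_0)$ in the compact set above. The triples $(\omega,a,a')$ within distance $\tau$ of $(\omega_0,a_0,a_0)$ have probability at least $c\tau^{k+2r}$. For each of them, $|x-A_\omega a|$ and $|x'-A_\omega a'|$ are at most $C\tau$. The mixture therefore has density at least
$$c\tau^{k+2r-2N}=c\tau^{r-N}\quad\text{on }\mathcal E.$$

The density of $\mathbb P_\tau$ is at most $C\tau^{-N}$, and $\mathbb P_\tau(\mathcal E)$ is bounded away from zero. A consistent test thus rejects under the mixture with probability at least
$$c\tau^r\,\mathbb P_\tau(\mathcal E\cap\{\text{reject}\})\ge c'\tau^r.$$
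The same bound must hold for some value of $\omega$.

(b) Put $x=\log(1/\tau)$. Use the function $R$ of Lemma 1 with $N'=N$ and the present $r$, which satisfies $3(r-1)<2N$. Reject when
$$|X-X'|\le\tau x\quad\text{and}\quad R(X)\ge1/x .$$
This family is consistent because $R>0$ almost everywhere.

Under the null, suppose first that the covariance of $(X(1),\dots,X(r))$ has an eigenvalue below $x^{-4}$. Lemma 1 bounds the rejection probability by $Ce^{-cx^2}=o(\tau^r)$. Otherwise these $r$ coordinates have a density bounded by $x^{2r}$. Conditioning on $X'$ then bounds the rejection probability by $(2\tau x^3)^r$. ∎

Give all $p$ series the law in part (a). Any consistent pairwise test then produces, on average, at least $cp^2\tau^{\lceil2N/3\rceil}$ false edges. In contrast, Corollary 1 with $n=\delta=1$ finds a pair with law $\mathbb P_\tau$, with vanishing error, as soon as $p^2\tau^{N-2}\to0$. For $N\ge11$, pooling thus succeeds throughout the range
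$$p^{-2/\lceil2N/3\rceil}\ll\tau\ll p^{-2/(N-2)},$$
in which every consistent pairwise test has an unbounded mean number of false edges in the worst case.

### 5.2 The Role of Stationarity and Gaussianity

Neither assumption on the null series can simply be removed. Let $(x,x')$ be a realization of a correlated pair that is to be detected.

The series $\xi x$ and $\xi'x'$, with $\xi,\xi'$ independent standard normal scalars, are independent and Gaussian. A rule that is invariant under rescaling of each series cannot distinguish them from $(x,x')$. Without stationarity, its worst-case error is therefore at least its power.

Next, extend $x$ and $x'$ periodically and apply independent uniform shifts. The resulting series are independent and stationary, and they coincide with $(x,x')$ with probability at least $N^{-2}$. Without Gaussianity, no rule can have both vanishing error and power tending to one.

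## 6 Conclusion

We have shown that correlation hub screening at fixed sample size does not require independent samples, independent frequencies or regular spectra. After masking, the white-noise formula (13) bounds the mean number of false hubs, up to the factor $\lambda^q$, for all null series of Gaussian type. The critical scale for discovery is unchanged. A single pair can certify only two thirds of its record, but this exceeds the one half that our argument needs in order to learn the rest from the other series.

These results describe what is statistically possible as $p\to\infty$. The mask is defined by an exhaustive search, and we make no claim about its performance at moderate $p$. An efficient construction, the case of fewer than 11 segments, and the extension to partial correlation graphs remain open.
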